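\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\toep}{\mathcal{T}}
\newcommand{\rmop}{\mathcal{R}_{M}}
\newcommand{\trans}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\SDP}{SDP}

\begin{document}

\title{The Exact Scope of Low Dimensional\\
Atomic Norm Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

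\begin{abstract}
Atomic norm minimization estimates the frequencies of a sum of
sinusoids through a semidefinite program whose size grows with the
number $n$ of samples. Ferreira Da Costa and Wei Dai stated that, when
only $m$ linear combinations of the samples are observed, an explicit
program of dimension $m+1$ computes the resulting partial atomic norm
for a large class of sub-sampling matrices.

We show that this theorem is \emph{false as stated}, so that it has no
proof at full strength. With the printed normalization it fails for
every admissible matrix once $n\geq2$. With the normalization used in
its proof and applications, we determine all the matrices for which it
holds: up to a change of basis, they select an \emph{arithmetic
progression} of samples. In those cases we give a short, self-contained
proof, based on an argument of Chao and Vandenberghe. Finally, no
semidefinite representation of size polynomial in $m$ and $\log n$
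exists for general selection patterns.
\end{abstract}

\section{Introduction}

\subsection{Background on line spectral estimation}

In line spectral estimation, one seeks the frequencies $f_{k}\in[0,1)$
and the amplitudes $c_{k}\in\CC$ of a signal
\[
x_{j}=\sum_{k}c_{k}e^{i2\pi f_{k}j},\qquad j\in\llbracket0,n-1\rrbracket,
\]
having few components. Atomic norms \cite{CRPW} give a convex approach
to this problem that needs no frequency grid. It was developed for noisy
samples in \cite{BTR} and for missing samples in \cite{TBSR,YX}. These
works lead to semidefinite programs (SDP) of dimension $n+1$, even when
few samples are observed. The reduction proposed by Ferreira Da Costa
and Dai \cite{FD}, which is our subject, was meant to remove this
dependence on $n$.

\subsection{Notations}

Indices start at $0$, the canonical basis is $(e_{j})$, and $X^{*}$ is
the adjoint of $X$. For $u\in\CC^{n}$ with $u_{0}$ real, $\toep_{n}(u)$
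is the Hermitian Toeplitz matrix with first row $u$. For a square matrix
$H$, we let $\toep_{n}^{*}(H)_{k}=\sum_{j}H_{j,j+k}$. To a matrix
$M\in\CC^{m\times n}$, $1\leq m\leq n$, we attach
\[
h=\toep_{n}^{*}(M^{*}M),\qquad\rmop(v)=M\toep_{n}(M^{*}v)M^{*}.
\]
The operator $\rmop$ is defined on the vectors $v\in\CC^{m}$ for which
$(M^{*}v)_{0}$ is real. Its range $\cL$ is a real vector space of
Hermitian matrices. Note that $h_{0}=\tr(M^{*}M)$, and that summing
along diagonals gives
\begin{equation}
\tr\left(M\toep_{n}(u)M^{*}\right)
=u_{0}h_{0}+2\,\mathrm{Re}\sum_{k\geq1}\bar{u}_{k}h_{k}.\label{eq:trace}
\end{equation}
For $\cI\subseteq\llbracket0,n-1\rrbracket$, the selection matrix
$C_{\cI}$ has rows $e_{j}^{\trans}$, $j\in\cI$, in increasing order. We
call $\cI$ a \emph{progression} if $\cI=\{0,d,\dots,(m-1)d\}$ for some
integer $d\geq1$.

\subsection{Atomic norm minimization}

Let $a_{n}(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(n-1)f}]^{\trans}$. The
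atomic norm of $x\in\CC^{n}$ is
\[
\|x\|_{\cA}=\inf\Big\{\sum_{k}|c_{k}|:\ x=\sum_{k}c_{k}a_{n}(f_{k})\Big\},
\]
where the sums are finite. It is known that
\begin{equation}
\|x\|_{\cA}=\inf_{u,t}\left\{\frac{u_{0}+t}{2}:\
\begin{bmatrix}\toep_{n}(u)&x\\x^{*}&t\end{bmatrix}\succeq0\right\}.
\label{eq:full}
\end{equation}
This was proved by duality in \cite{BTR}, and from Carath\'eodory's
decomposition of Toeplitz matrices in \cite{TBSR}. The simplest argument
that we know is due to Chao and Vandenberghe \cite{CV}, and only requires
diagonalizing a unitary matrix.

\section{Partial line spectral estimation}

\subsection{Problem statement}

When only $y=Mx$ is observed, the atoms become $e^{i\phi}b(f)$ with
$b(f)=Ma_{n}(f)$. They form a compact set $\cB$, and $\conv(\cB)$ is the
unit ball of the partial atomic norm
\[
\|y\|_{\cB}=\inf\Big\{\sum_{k}|c_{k}|:\ y=\sum_{k}c_{k}b(f_{k})\Big\}.
\]
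The reduced program of \cite{FD} has the value
\[
\SDP(y)=\inf_{S\in\cL,\,t\geq0}\left\{\frac{\tr S}{2m}+\frac{t}{2}:\
\begin{bmatrix}S&y\\y^{*}&t\end{bmatrix}\succeq0\right\}.
\]
Its sublevel sets are compact, so the infimum is attained when it is
finite. We call $M$ \emph{admissible} if
\[
\rank M=m\qquad\text{and}\qquad h\in\range(M^{*}).
\]
The main result of that paper \cite[Theorem 2]{FD} asserts that
\begin{equation}
\forall y\in\CC^{m},\qquad\|y\|_{\cB}=\SDP(y)\label{eq:claim}
\end{equation}
whenever $M$ is admissible and $\sqrt{n}M$ is unitary.

The last condition has to be interpreted. As printed, it gives
\begin{equation}
nMM^{*}=I_{m}.\label{eq:printed}
\end{equation}
However, the proof in \cite{FD} invokes it only to assert that
$\|b(f)\|_{2}^{2}=m$ for all $f$. The applications there take
$M=C_{\cI}$ with $0\in\cI$, which is admissible since $h=me_{0}$, and
which satisfies $MM^{*}=I_{m}$. The mean of $\|b(f)\|_{2}^{2}$ over
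$[0,1)$ is $\tr(M^{*}M)$, so both of these readings imply
\begin{equation}
\tr(M^{*}M)=m.\label{eq:intended}
\end{equation}
We treat both (\ref{eq:printed}) and (\ref{eq:intended}).

\subsection{Contributions}

Section \ref{sec:counter} refutes (\ref{eq:claim}) with $m=3$ and $n=4$,
for every scaling of $M$. This leaves two questions.
\begin{itemize}
\item For which matrices is (\ref{eq:claim}) true, and how simply can it
be proved for them?
\item Can another small SDP handle the remaining matrices?
\end{itemize}
Theorem \ref{thm:main} and Proposition \ref{prop:printed} settle the
first question by elementary linear algebra, without using any cited
result. Section \ref{sec:lower} answers the second in the negative.
Section \ref{sec:applications} returns to the sampling schemes
considered in \cite{FD}.

Where (\ref{eq:claim}) is true, our proof needs neither Carath\'eodory's
decomposition, nor a partial version of it, nor the sign interpolation
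step of \cite{FD,TBSR}. Its key step, Lemma \ref{lem:full}, is the
argument of \cite[Sections 2.2 and 3.2]{CV} specialized to
(\ref{eq:full}), and we do not claim to improve on that argument. Our
contributions are the refutation, the classification and the lower
bound.

Progressions are already known to govern the related problems of
extending positive definite sequences \cite{Gabardo} and completing
Toeplitz matrices \cite{JLN}. Lemma \ref{lem:poly} is a relative of the
linear versions of Vosper's theorem \cite{BSZ,BCZ}, where the use of
degrees and valuations is standard.

\section{Main results}

\subsection{A counterexample\label{sec:counter}}

\begin{prop}[Failure for three samples out of four]\label{prop:counter}
Let $n=4$ and $M=\lambda C_{\{0,1,3\}}$ with $\lambda>0$. Then $M$ is
admissible and (\ref{eq:claim}) is false.
\end{prop}
\begin{IEEEproof}
The matrix $M$ has rank $3$ and $h=3\lambda^{2}e_{0}$, so it is
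admissible. Since $(M^{*}v)_{2}=0$, the space $\cL$ consists of the
matrices
\[
S=\begin{bmatrix}s&\alpha&\beta\\\bar{\alpha}&s&0\\\bar{\beta}&0&s\end{bmatrix},
\qquad s\in\mathbb{R},\quad\alpha,\beta\in\CC,
\]
and the cost is $(s+t)/2$. The atom $y=b(0)=\lambda[1,1,1]^{\trans}$ has
$\|y\|_{\cB}\leq1$. Testing the semidefinite constraint on
$[0,1,1,-\sqrt{2}]^{\trans}$ gives $2s+2t\geq4\sqrt{2}\lambda$, hence
$\SDP(y)\geq\sqrt{2}\lambda$. This refutes (\ref{eq:claim}) for
$\lambda\geq1$.

For $\lambda<1$, take $y=\lambda e_{0}$. The pair
$(\lambda I_{3},\lambda)$ is feasible, so $\SDP(y)\leq\lambda<1$. The
first entry of every atom has modulus $\lambda$, so $\|y\|_{\cB}\geq1$.
\end{IEEEproof}

The choice $\lambda=1/2$ satisfies (\ref{eq:printed}). The choice
$\lambda=1$ satisfies both $MM^{*}=I_{m}$ and $\|b(f)\|_{2}^{2}=m$.

\begin{rem}
The proof of \cite[Lemma 1]{FD} identifies the matrix
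$M\toep_{n}(z)M^{*}$ with a scalar product, and deduces that it vanishes
for $z\in\ker M$. That scalar product only controls its trace, as in
(\ref{eq:trace}). For $M=C_{\{0,1,3\}}$ and $z=e_{2}$, the matrix is not
zero.

Enlarging $\cL$ to all the matrices $M\toep_{n}(u)M^{*}$ does not repair
the statement. For the same $M$ and $y=[1,1,-1]^{\trans}$, one has
$yy^{*}=M\toep_{4}([1,1,-1,-1]^{\trans})M^{*}$, so the enlarged program
has value at most $1$. Yet $\|y\|_{\cB}>1$, because $b(0)$ is the only
point of $\conv(\cB)$ whose first two entries equal $1$.
\end{rem}

\subsection{Exact conditions for semidefinite representability}

We need one lemma for each direction of the classification.

\begin{lem}[Complete observations, after \cite{CV}]\label{lem:full}
Equality (\ref{eq:full}) holds for all $n\geq1$ and $x\in\CC^{n}$.
\end{lem}
\begin{IEEEproof}
If $x=\sum_{k}c_{k}a_{n}(f_{k})$ with $c_{k}=|c_{k}|e^{i\phi_{k}}$, then
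\[
\sum_{k}|c_{k}|\begin{bmatrix}e^{i\phi_{k}}a_{n}(f_{k})\\1\end{bmatrix}
\begin{bmatrix}e^{i\phi_{k}}a_{n}(f_{k})\\1\end{bmatrix}^{*}
\]
is a feasible matrix of cost $\sum_{k}|c_{k}|$.

Conversely, write a feasible matrix as the Gram matrix
$(\langle g_{j},g_{l}\rangle)_{j,l}$ of vectors
$g_{0},\dots,g_{n}\in\CC^{n+1}$, the inner product being linear in its
first argument. By the Toeplitz structure, the families
$(g_{0},\dots,g_{n-2})$ and $(g_{1},\dots,g_{n-1})$ have the same Gram
matrix. Some unitary $U$ therefore maps the first to the second, so that
$g_{j}=U^{j}g_{0}$ for $j<n$. Take an orthonormal eigenbasis of $U$,
with eigenvalues $e^{i2\pi f_{k}}$, and let $(\alpha_{k})$ and
$(\beta_{k})$ be the coordinates of $g_{0}$ and $g_{n}$ in it. Then
\[
x_{j}=\langle U^{j}g_{0},g_{n}\rangle
=\sum_{k}\alpha_{k}\bar{\beta}_{k}e^{i2\pi f_{k}j},
\]
and hence
\[
\|x\|_{\cA}\leq\sum_{k}|\alpha_{k}\beta_{k}|
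\leq\frac{\|g_{0}\|_{2}^{2}+\|g_{n}\|_{2}^{2}}{2}=\frac{u_{0}+t}{2},
\]
as required.
\end{IEEEproof}

In the next lemma, polynomials are viewed as functions on the unit
circle, where $\bar{z}=z^{-1}$.

\begin{lem}[Polynomial spaces with few products]\label{lem:poly}
Let $V\subset\CC[z]$ be a subspace of dimension $m$ containing $1$.
Suppose that $P\bar{Q}\in V+\bar{V}$ for all $P,Q\in V$. Then $V$ is
spanned by $1,z^{d},\dots,z^{(m-1)d}$ for some $d\geq1$.
\end{lem}
\begin{IEEEproof}
We may assume $m\geq2$. Let $D$ be the set of degrees of the nonzero
elements of $V$, and $O$ the set of their orders of vanishing at $0$. By
Gaussian elimination, both sets have $m$ elements. Both contain $0$. If
$P$ has degree $k$ and $Q$ has order $l<k$, the highest power in
$P\bar{Q}$ is $z^{k-l}$. Elements of $\bar{V}$ contain no positive power
of $z$, so
\begin{equation}
k\in D,\ l\in O,\ l\leq k\quad\Longrightarrow\quad k-l\in D.
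\label{eq:subtract}
\end{equation}

Let $d$ be the least positive element of $O$. No $P\in V$ has degree
strictly between $0$ and $d$, since the order of $P-P(0)$ would lie in
the same interval. Subtracting $d$ repeatedly by (\ref{eq:subtract}) now
shows that $D=\{0,d,\dots,(m-1)d\}$. Applying (\ref{eq:subtract}) with
$k=(m-1)d$ gives $O\subseteq D$, and so $O=D$.

For $0\leq j<m$, the elements of $V$ of degree at most $jd$ thus form a
subspace of dimension $j+1$, and those divisible by $z^{jd}$ form one of
dimension $m-j$. These subspaces share a nonzero element, which is a
scalar multiple of $z^{jd}$.
\end{IEEEproof}

The following statement replaces \cite[Theorem 2]{FD}.

\begin{thm}[Exact scope of the reduced program]\label{thm:main}
Let $M$ be admissible with $\tr(M^{*}M)=m$. Then (\ref{eq:claim}) holds
if and only if $h=me_{0}$ and $M=GC_{\cI}$ for an invertible matrix $G$
and a progression $\cI$.
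\end{thm}
\begin{IEEEproof}
\emph{Sufficiency.} Let $d$ be the step of $\cI$. Since
$b(f)=Ga_{m}(df)$, we have $\|y\|_{\cB}=\|G^{-1}y\|_{\cA}$. Put
$w=G^{*}v$. Then $(M^{*}v)_{0}=w_{0}$ and
$\rmop(v)=G\toep_{m}(w)G^{*}$, whose trace is $mw_{0}$ by
(\ref{eq:trace}). Congruence by $\mathrm{diag}(G^{-1},1)$ thus turns the
reduced program into the program (\ref{eq:full}) for
$G^{-1}y\in\CC^{m}$. Lemma \ref{lem:full} gives (\ref{eq:claim}).

\emph{Necessity.} Fix $f$ and let $(S,t)$ be optimal for $y=b(f)$. By
(\ref{eq:claim}), its cost is at most $1$. Feasibility gives
$tS\succeq b(f)b(f)^{*}$, so
\begin{equation}
\|b(f)\|_{2}^{2}\leq t\tr S
\leq m\Big(\frac{\tr S}{2m}+\frac{t}{2}\Big)^{2}\leq m.\label{eq:chain}
\end{equation}
The left side is continuous in $f$ and has mean $m$, so it equals $m$
everywhere. Hence the positive semidefinite matrix $tS-b(f)b(f)^{*}$ has
zero trace, and
\begin{equation}
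\forall f,\qquad b(f)b(f)^{*}\in\cL.\label{eq:inL}
\end{equation}
Moreover, (\ref{eq:trace}) with $u=\overline{a_{n}(f)}$ reads
$m=h_{0}+2\,\mathrm{Re}\sum_{k\geq1}h_{k}e^{i2\pi fk}$ for all $f$.
Therefore $h=me_{0}$, and $e_{0}\in\range(M^{*})$ by admissibility.

The entries of $b(f)$ are polynomials in $z=e^{i2\pi f}$, whose
coefficients are the rows of $M$. Their span $V$ has dimension $m$, and
contains $1$ because $e_{0}\in\range(M^{*})$. The condition that
$(M^{*}v)_{0}$ be real is a nontrivial real linear equation in $v$, so
$\dim_{\mathbb{R}}\cL\leq2m-1$. Expand (\ref{eq:inL}) in a basis of
$\cL$. Every entry of $b(f)b(f)^{*}$ is then a linear combination of at
most $2m-1$ fixed functions of $f$. The products $P\bar{Q}$, $P,Q\in V$,
thus span a complex space of dimension at most $2m-1$.

Since $1\in V$, this space contains $V+\bar{V}$. The latter has
dimension exactly $2m-1$, because $V\cap\bar{V}$ consists of the
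constants. The two spaces coincide, and Lemma \ref{lem:poly} shows that
$M$ has the same row space as $C_{\cI}$ for a progression $\cI$. That
is, $M=GC_{\cI}$ with $G$ invertible.
\end{IEEEproof}

\begin{cor}\label{cor:orth}
An admissible matrix with $MM^{*}=I_{m}$ satisfies (\ref{eq:claim}) if
and only if $M=GC_{\cI}$ with $G$ unitary and $\cI$ a progression.
\end{cor}
\begin{IEEEproof}
If $M=GC_{\cI}$, then $MM^{*}=GG^{*}$. If $G$ is unitary, then
$M^{*}M=C_{\cI}^{*}C_{\cI}$ and $h=me_{0}$. Apply
Theorem~\ref{thm:main}.
\end{IEEEproof}

\subsection{The printed normalization}

Scaling $M$ changes neither $\cL$ nor $\SDP$. If $M$ is square and
$\sqrt{n}M$ is unitary, Corollary \ref{cor:orth} applied to $\sqrt{n}M$
therefore gives
\[
\|y\|_{\cB}=\sqrt{n}\,\SDP(y).
\]
This is the most literal reading of \cite[Theorem 2]{FD}, with its
constant corrected. Without a correction, no matrix satisfying
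(\ref{eq:printed}) survives, square or not.

\begin{prop}\label{prop:printed}
If $n\geq2$, $M$ is admissible and $nMM^{*}=I_{m}$, then
(\ref{eq:claim}) is false.
\end{prop}
\begin{IEEEproof}
The matrix $\Pi=nM^{*}M$ is an orthogonal projector. Hence
$\|b(f)\|_{2}^{2}=\|\Pi a_{n}(f)\|_{2}^{2}/n\leq1$, with equality only if
$\Pi a_{n}(f)=a_{n}(f)$. In particular $\|y\|_{2}\leq\|y\|_{\cB}$. The
latter is finite, since the atoms span $\CC^{m}$.

Assume (\ref{eq:claim}). The program is then feasible for some $y\neq0$,
so $\cL$ contains a nonzero $S\succeq0$, which we scale to trace $m$.
Whenever $yy^{*}\preceq S$, the pair $(S,1)$ is feasible and
$\|y\|_{2}\leq\|y\|_{\cB}\leq1$. All the eigenvalues of $S$ are thus at
most $1$, so $S=I_{m}$ and every unit vector $y$ lies in $\conv(\cB)$.

By strict convexity of the Euclidean ball, each unit vector $y$ is an
atom $e^{i\phi}b(f)$, and then $nM^{*}y=e^{i\phi}a_{n}(f)$. Each vector
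of $\range(M^{*})$, and in particular $h$, therefore has entries of equal
modulus. But $H=M^{*}M\succeq0$ gives
\[
|h_{n-1}|=|H_{0,n-1}|\leq\tfrac{1}{2}(H_{0,0}+H_{n-1,n-1})
\leq\tfrac{1}{2}h_{0},
\]
a contradiction since $h_{0}>0$.
\end{IEEEproof}

\section{Size of semidefinite representations\label{sec:lower}}

One might hope to recover (\ref{eq:claim}) with a different program. A
convex set has a \emph{lift of size} $r$ if it is a linear image of an
affine section of the cone of real positive semidefinite $r\times r$
matrices. This property passes to affine sections and to linear images.
Any formula of the type (\ref{eq:claim}), whatever the space $\cL$,
gives $\conv(\cB)$ a lift of size $O(m)$.

We use the theorem of Lee, Raghavendra and Steurer
\cite[Theorem 1.1]{LRS} that every lift of the polytope
\[
\mathrm{CORR}_{k}=\conv\{\xi\xi^{\trans}:\ \xi\in\{0,1\}^{k}\}
\]
has size $2^{\Omega(k^{2/13})}$. The idea of encoding Boolean variables
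by roots of unity of prime orders is due to Plaisted \cite{Plaisted}.

\begin{prop}[No small representation]\label{prop:lower}
For every $k\geq2$ there is a selection matrix $C_{\cI}$ with $0\in\cI$,
$m=O(k^{2})$ and $\log n=O(k\log k)$, for which every lift of
$\conv(\cB)$ has size $2^{\Omega(k^{2/13})}$.
\end{prop}
\begin{IEEEproof}
Let $p_{1},\dots,p_{k}$ be the first $k$ odd primes and $N$ their
product, so that $\log N=O(k\log k)$. Put $N_{j}=N/p_{j}$,
$\omega_{j}=e^{i2\pi/p_{j}}$, $n=N+1$ and
\[
\cI=\{0,N\}\cup\{N_{j}\}_{j}\cup\{N_{j}+N_{l}\}_{j<l}.
\]
We index the entries of $y$ by $\cI$. The equations $y_{0}=y_{N}=1$ cut
out of $\conv(\cB)$ the convex hull of the atoms $(z^{r})_{r\in\cI}$
with $z^{N}=1$. By the Chinese remainder theorem, the entries
$z^{N_{j}}$ of these atoms range independently over the $p_{j}$-th roots
of unity.

Require in addition that each $y_{N_{j}}$ lie on the real line through
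$1$ and $\omega_{j}$, which supports the regular $p_{j}$-gon along an
edge. What remains is the convex hull of the $2^{k}$ atoms with
$z^{N_{j}}=1+(\omega_{j}-1)\xi_{j}$, $\xi\in\{0,1\}^{k}$. On these
atoms, for $j\neq l$,
\begin{align*}
\xi_{j}^{2}&=\frac{y_{N_{j}}-y_{0}}{\omega_{j}-1},\\
\xi_{j}\xi_{l}&=\frac{y_{N_{j}+N_{l}}-y_{N_{j}}-y_{N_{l}}+y_{0}}
{(\omega_{j}-1)(\omega_{l}-1)}.
\end{align*}
Thus $\mathrm{CORR}_{k}$ is a linear image of an affine section of
$\conv(\cB)$, and the cited theorem applies.
\end{IEEEproof}

Along this family, the size of a lift is not bounded by any polynomial
in $m$ and $\log n$. The bound concerns exact representations of the
whole norm in the worst case. It does not rule out fast recovery of well
separated spectra by other means.

\section{Applications\label{sec:applications}}

We close with the consequences for the schemes studied in \cite{FD}, and
with the formula that remains valid for them.

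\subsection{Random and multirate sub-sampling}

For selection matrices, the reduced program already returns a wrong
value on a single sinusoid.

\begin{cor}\label{cor:selection}
Let $M=C_{\cI}$ with $0\in\cI$. If $\cI$ is a progression, then
(\ref{eq:claim}) holds. Otherwise $\SDP(b(f))>1=\|b(f)\|_{\cB}$ for
every $f$.
\end{cor}
\begin{IEEEproof}
The first assertion is a case of Corollary \ref{cor:orth}. The entries
of all atoms have modulus $1$, so $\|b(f)\|_{\cB}=1$ and
$\|b(f)\|_{2}^{2}=m$. If $\SDP(b(f))\leq1$, then (\ref{eq:chain}) holds
with equality and $b(f)b(f)^{*}\in\cL$. This matrix has no zero entry,
whereas the entry of an element of $\cL$ indexed by $j,l\in\cI$ vanishes
unless $|j-l|\in\cI$. So $\cI$ is closed under nonnegative differences.
Subtracting its least positive element repeatedly shows that it is a
progression.
\end{IEEEproof}

For $m\geq2$, only $\lfloor\frac{n-1}{m-1}\rfloor$ of the
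$\binom{n-1}{m-1}$ patterns of size $m$ containing $0$ are progressions.
Multirate patterns need not be progressions either: merging two samplers
of periods $2$ and $3$ started at $0$ yields the indices $2$ and $3$ but
not $1$. The recovery corollaries of \cite[Section V]{FD} therefore
cannot be derived from (\ref{eq:claim}).

\subsection{Arbitrary sub-sampling matrices}

By definition, $\|y\|_{\cB}=\inf\{\|x\|_{\cA}:Mx=y\}$. Lemma
\ref{lem:full} then gives the following formula of dimension $n+1$,
which appears for selection matrices in \cite[Lemma 1]{YX}.

\begin{cor}
For every $M\in\CC^{m\times n}$ and $y\in\range(M)$,
\[
\|y\|_{\cB}=\inf_{u,t,x}\left\{\frac{u_{0}+t}{2}:\
\begin{bmatrix}\toep_{n}(u)&x\\x^{*}&t\end{bmatrix}\succeq0,\ Mx=y\right\}.
\]
\end{cor}

This needs neither admissibility nor a normalization. By Proposition
\ref{prop:lower}, its dimension cannot in general be lowered to a
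polynomial in $m$ and $\log n$.

\begin{thebibliography}{99}

\bibitem{CRPW}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The
convex geometry of linear inverse problems,'' \emph{Found. Comput.
Math.}, vol.~12, 2012. arXiv:1012.0621.

\bibitem{BTR}
B.~N. Bhaskar, G.~Tang, and B.~Recht, ``Atomic norm denoising with
applications to line spectral estimation,'' \emph{IEEE Trans. Signal
Process.}, vol.~61, 2013. arXiv:1204.0562.

\bibitem{TBSR}
G.~Tang, B.~N. Bhaskar, P.~Shah, and B.~Recht, ``Compressed sensing off
the grid,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
arXiv:1207.6053.

\bibitem{YX}
Z.~Yang and L.~Xie, ``On gridless sparse methods for line spectral
estimation from complete and incomplete data,'' \emph{IEEE Trans. Signal
Process.}, vol.~63, 2015. arXiv:1407.2490.

\bibitem{FD}
M.~Ferreira Da Costa and W.~Dai, ``Low dimensional atomic norm
representations in line spectral estimation,'' arXiv:1701.08554, 2017.

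\bibitem{CV}
H.-H. Chao and L.~Vandenberghe, ``Semidefinite representations of gauge
functions for structured low-rank matrix decomposition,''
arXiv:1604.02500, 2016.

\bibitem{Gabardo}
J.-P. Gabardo, ``Trigonometric moment problems for arbitrary finite
subsets of $\mathbb{Z}^{n}$,'' \emph{Trans. Amer. Math. Soc.}, vol.~350,
pp.~4473--4498, 1998.

\bibitem{JLN}
C.~R. Johnson, M.~Lundquist, and G.~N{\ae}vdal, ``Positive definite
Toeplitz completions,'' \emph{J. London Math. Soc.}, vol.~59, 1999.

\bibitem{BSZ}
C.~Bachoc, O.~Serra, and G.~Z\'emor, ``An analogue of Vosper's theorem
for extension fields,'' arXiv:1501.00602, 2015.

\bibitem{BCZ}
C.~Bachoc, A.~Couvreur, and G.~Z\'emor, ``Towards a function field
version of Freiman's theorem,'' arXiv:1709.00087, 2017.

\bibitem{LRS}
J.~R. Lee, P.~Raghavendra, and D.~Steurer, ``Lower bounds on the size of
semidefinite programming relaxations,'' in \emph{Proc. ACM STOC}, 2015.
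arXiv:1411.6317.

\bibitem{Plaisted}
D.~A. Plaisted, ``New NP-hard and NP-complete polynomial and integer
divisibility problems,'' \emph{Theoret. Comput. Sci.}, vol.~31,
pp.~125--138, 1984.

\end{thebibliography}

\end{document}
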